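# Polynomial average complexity of interior-point paths for arbitrary linear complementarity problems under random sign changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point paths exist for many nonmonotone complementarity problems, but the known polynomial bounds on the cost of following them require a bounded handicap or a similar condition number. We show that on average no such assumption is needed. Let $M\in R^{n\times n}$ and $q\in R^n$ be arbitrary data of norm at most one, and consider the $2^n$ linear complementarity problems obtained by changing the signs of complementary pairs. A Newton path-following method with random weights stops after $O(n^4\log^2(nR/\varepsilon))$ steps, on average over these problems and the weights. It returns an $\varepsilon$-solution, or a point of norm greater than $R$ that signals an approximate exceptional direction. For P-matrices, and for solvable problems with a $\mathrm P_*(\kappa)$-matrix, a radius $R$ polynomial in the usual condition numbers excludes the second outcome. The same method solves any affine variational inequality over the bounded cells of an arrangement of $m\ge 2n$ hyperplanes in general position. The average number of steps over the cells is polynomial in $m$, $\log(1/\varepsilon)$, and the logarithm of a ratio of radii. The bounds hold in the real-number model, and a single sign pattern can require exponentially many steps.

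**Key words.** linear complementarity problems, central path, exceptional family, average complexity, sign-invariant model, Newton's method

**AMS subject classifications.** 90C33, 90C51, 65H20, 68Q25

## 1. Introduction

Let $f(x)=Mx+q$. The linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with
$$x\ge0,\quad f(x)\ge0,\quad x^Tf(x)=0 .$$
Interior-point methods approach it through the sets
$$\mathcal U_w(t)=\{x>0:\ x\circ f(x)=tw\},\qquad t>0, \tag{1}$$
where $w>0$ is a vector of weights and $\circ$ is the componentwise product. For a strictly feasible monotone problem these sets are single points and form the central path. In general they may be empty or contain several points.

Zhao and Isac [28] studied this multivalued mapping for $w=e$ and called its image the interior band. They proved that, for any continuous $f$ and $t>0$, either $\mathcal U_e(t)$ is nonempty or $f$ has an exceptional family. Such a family is a certain unbounded sequence of positive solutions of equations $x\circ(f(x)+\beta x)=t'e$ with $\beta,t'>0$. Under suitable feasibility or growth hypotheses, they excluded these families for semimonotone, exceptionally regular, and generalized $\mathrm P_*$-maps. Regularized trajectories of a similar form were studied further by Zhao and Li [29].

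A path is of computational use only if it can be followed at reasonable cost, and here the theory covers far fewer problems. For $\mathrm P_*(\kappa)$-matrices, the classical bound is $O((1+\kappa)\sqrt n\log(1/\varepsilon))$ iterations [18]. The handicap $\kappa$ can be exponential in $n$ even for simple matrices [11]; see [13, 19] for recent work on this dependence. For general matrices, the method of [16] stops when the handicap is found to exceed a chosen bound. For nonconvex quadratic programs, the bound of [27] is polynomial in $1/\varepsilon$ rather than in its logarithm.

We ask how expensive these paths are on average, with no assumption on the matrix. We use the sign-invariant model, in which the data are arbitrary and only the directions of the inequalities are random. This model preserves all principal minors and the handicap, so averaging does not improve a bound stated in terms of them. Our results are as follows.

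(a) *For every $M$ and $q$ of norm at most one, a Newton method reaches an $\varepsilon$-solution, or leaves the ball of radius $R$, in $O(n^4\log^2(nR/\varepsilon))$ steps on average* (Theorem 4.2). The path may have turning points, and no nondegeneracy is assumed.

(b) *For P-matrices, and for solvable problems with $\mathrm P_*(\kappa)$-matrices, the method finds an $\varepsilon$-solution, and the condition numbers enter the average bound only through their logarithms* (Corollaries 4.1 and 4.2). It also solves the sign patterns whose matrix is semimonotone and $\mathrm R_0$, or exceptionally regular. In the last case the bound has an additional factor, the reciprocal of a regularity margin.

(c) *For every affine map and every arrangement of $m\ge2n$ hyperplanes in general position, the method solves the variational inequality on each bounded cell. After normalization, the average number of steps over the cells is $O(nm^3\log^2(m/(r\varepsilon)))$, where $r$ is a lower bound on the inradii* (Theorem 4.3).

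Affine variational inequalities over polytopes include bimatrix games, which are PPAD-complete [8], and the KKT conditions of nonconvex quadratic programs, which are CLS-complete [14]. We know of no earlier polynomial average bound, for any algorithm, in the setting of (c) with an arbitrary affine map. We also know of none for an interior-point method on P-matrix problems of unrestricted handicap.

The closest earlier results are of two kinds. For pivoting methods, quadratic average bounds in sign-invariant models were proved for linear programs [1, 2], and by Todd [26] for the lexicographic Lemke algorithm on nondegenerate LCPs. Where Todd's theorem applies, its bound is smaller than ours. With the usual covering vector, the expected number of cones crossed by Lemke's ray is exponential [20].

For interior-point paths, Dedieu, Malajovich, and Shub [10] used Bézout's theorem to bound the total curvature of the central path of a linear program, averaged over the bounded cells of an arrangement; see also [12]. We borrow their idea that the paths of all the cells are arcs of one algebraic curve. Curvature alone does not bound the number of Newton steps. Iteration bounds for random linear programs appear in [5], and [3] compares interior-point and simplex complexity for linear programs.

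Our argument also uses three known tools: continuation with Moore–Penrose corrections [4], length in the condition metric [25], and averaging over a random right-hand side or starting system [6, 24]. The new step is Theorem 3.1. If the path parameter is treated as an unknown and the weights are random, the expected condition length is bounded by a number of roots of a polynomial system. For complementarity problems this number exceeds the number of sign patterns by only a polynomial factor.

Section 2 contains definitions and two standard results. Section 3 proves the averaging theorem and analyzes the Newton step. Section 4 gives the applications and an exponential example, and section 5 concludes.

*Notation.* We write $e=(1,\dots,1)^T$ and $e_k$ for the $k$th unit vector. Quotients, logarithms, square roots, and minima of vectors are componentwise. The norm $\|\cdot\|$ is Euclidean, $\|M\|_\infty$ is the largest absolute row sum, and $[v]_+=\max\{v,0\}$. All constants in $O(\cdot)$ are absolute. We count exact operations on real numbers, including square roots, logarithms, and exponentials, and we allow uniform random numbers.

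## 2. Preliminaries

**Definition 2.1.** For $\sigma\in\{-1,1\}^n$ let $\Sigma=\operatorname{diag}(\sigma)$. The problem LCP$(\Sigma M\Sigma,\Sigma q)$ is a *sign change* of LCP$(M,q)$. The *sign average* of a quantity is its mean over all $2^n$ sign changes.

A bound on every sign average is also a bound on the expectation under every distribution of $(M,q)$ that is invariant under sign changes.

**Definition 2.2** (see [9, 18, 28])**.** The matrix $M$ is

- *semimonotone* if each nonzero $z\ge0$ has an index $i$ with $z_i>0$ and $(Mz)_i\ge0$;
- an *$\mathrm R_0$-matrix* if LCP$(M,0)$ has only the zero solution;
- *exceptionally regular* if $M+\beta I$ is an $\mathrm R_0$-matrix for every $\beta\ge0$;
- a *P-matrix* if $\max_i z_i(Mz)_i>0$ for all $z\ne0$;
- a *$\mathrm P_*(\kappa)$-matrix* if $\sum_i[-z_i(Mz)_i]_+\le(1+4\kappa)\sum_i[z_i(Mz)_i]_+$ for all $z$.

The last two classes are preserved by sign changes. For $\|M\|_\infty\le1$ define
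$$\chi(M)=\min_{\|z\|_\infty=1}\max_i z_i(Mz)_i,\qquad \rho(M)=\min_{z\ge0,\ \|z\|_\infty=1}\|\min(z,Mz)\|_\infty,\qquad \nu(M)=\min_{0\le\beta\le2}\rho(M+\beta I).$$
These numbers are at most one. They are positive exactly when $M$ is, respectively, a P-matrix, an $\mathrm R_0$-matrix, and exceptionally regular. For the last claim, note that $M+\beta I$ is an $\mathrm R_0$-matrix whenever $\beta>1$.

A solution of a square system of equations is *nondegenerate* if the Jacobian there is invertible. We need the following form of Bézout's theorem, known as the linear-product bound.

**Lemma 2.1** [17, 21]**.** *Let $V_k,W_k$, $k=1,\dots,d$, be vector spaces of affine functions on a complex affine space of dimension $d$. Let $g_k$ belong to the span of the products $vw$ with $v\in V_k$ and $w\in W_k$. Call a selection $U_k\in\{V_k,W_k\}$, $k=1,\dots,d$, admissible if there are $u_k\in U_k$ with linearly independent linear parts. Consider the nondegenerate solutions of $g_1=\dots=g_d=0$ at which each $V_k$ and each $W_k$ contains a nonvanishing function. Their number is at most the number of admissible selections.*

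For an affine equation $g_k=0$ we take $V_k=\operatorname{span}\{1,g_k\}$ and $W_k=\operatorname{span}\{1\}$. Such an equation does not increase the bound.

**Lemma 2.2** (coarea formula [15])**.** *Let $F$ be a smooth map from a Riemannian manifold $X$ of dimension $d$ to $R^m$, where $m\le d$. Let $J_F$ be the $m$-dimensional volume spanned by the gradients of its components. For measurable $g\ge0$,*
$$\int_X g\,J_F=\int_{R^m}\Big(\int_{F^{-1}(c)\cap\{J_F>0\}}g\Big)\,dc .$$
*The inner integral is with respect to $(d-m)$-dimensional volume, and is a sum when $m=d$.*

## 3. Binomial curves and an averaging theorem

All the paths in this paper are defined by linear equations together with equations between two monomials. We treat such systems in general.

Let $E\subset R^N$ be an affine subspace of dimension $m+1$. Let $B$ be an integer $m\times N$ matrix whose rows $B_k$ have $\ell_1$-norm at most 3, and write $z^{B_k}=\prod_i z_i^{B_{ki}}$. Define
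$$E^*=\{z\in E:\ z_i\ne0\text{ for all }i,\ z^{B_k}>0\text{ for all }k\},$$
$$\Phi(z)=B\log|z|,\qquad \mathcal C(c)=\{z\in E^*:\Phi(z)=c\}.$$
A *chamber* is the intersection of $E^*$ with an orthant. We give $E^*$ the metric $ds=\|dz/z\|$. In this metric the tangent space at $z$ is identified with
$$T_z=\{u\in R^N:\ z+z\circ u\in E\},$$
and the derivative of $\Phi$ is the restriction of $B$ to $T_z$. None of these objects changes when coordinates change sign.

**Definition 3.1.** A point $z\in E^*$ is *regular* if $B$ maps $T_z$ onto $R^m$. In that case let $P_zr$ be the solution $u\in T_z$ of $Bu=r$ with least norm, and put
$$\mu(z)=\sum_{k=1}^m\|P_ze_k\| .$$
For $\Lambda>0$ let $\mathcal K_\Lambda=\{z:\ |\log|z_i||\le\Lambda\text{ for all }i\}$. The *condition length* $\mathcal L(c)$ is the integral of $\mu\,ds$ over the regular points of $\mathcal C(c)\cap\mathcal K_\Lambda$.

Note that $\|P_zr\|\le\mu(z)\|r\|_\infty$ and $\mu(z)\ge1/3$. Also, $\mathcal L(c)$ is the sum of the condition lengths in the individual chambers.

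**Theorem 3.1.** *Consider the systems on $E$ consisting of $m-1$ of the equations $z^{B_l}=\mathrm{const}$ and two equations $z_i=\mathrm{const}$, $z_j=\mathrm{const}$. Suppose that each of them has at most $\mathcal D$ nondegenerate solutions in $E^*$. If $c$ is uniformly distributed in a cube $Q\subset R^m$ with sides of length $\theta$ parallel to the axes, then*
$$\mathbb E\,\mathcal L(c)\le 8mN^2\mathcal D\,\Lambda^2/\theta .$$

*Proof.* Let $\Omega$ be the set of regular points in $\mathcal K_\Lambda\cap\Phi^{-1}(Q)$. By Lemma 2.2,
$$\theta^m\,\mathbb E\,\mathcal L(c)=\int_\Omega\mu\,J_\Phi .\tag{2}$$
Let $\Phi^{(k)}$ be $\Phi$ with its $k$th component removed. The vectors $P_ze_k$ form the basis dual to the gradients of $\Phi_1,\dots,\Phi_m$. Hence $1/\|P_ze_k\|$ is the distance from the $k$th gradient to the span of the others, and
$$\mu\,J_\Phi=\sum_{k=1}^mJ_{\Phi^{(k)}} .\tag{3}$$

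At a regular point, the kernel of the derivative of $\Phi^{(k)}$ is a plane in $T_z$. Let $u,v$ be an orthonormal basis of it. For $i<j$, the map
$$F_{kij}=(\Phi^{(k)},\log|z_i|,\log|z_j|):E^*\to R^{m+1}$$
satisfies $J_{F_{kij}}=J_{\Phi^{(k)}}\,|u_iv_j-u_jv_i|$. Since $\sum_{i<j}(u_iv_j-u_jv_i)^2=1$, we obtain
$$J_{\Phi^{(k)}}\le\sum_{i<j}J_{F_{kij}} .\tag{4}$$

The set $F_{kij}(\Omega)$ lies in a box of volume $\theta^{m-1}(2\Lambda)^2$. A value of $F_{kij}$ determines the monomials $z^{B_l}$, $l\ne k$, and determines $z_i,z_j$ up to sign. It therefore has at most $4\mathcal D$ nondegenerate preimages. A second application of Lemma 2.2 gives
$$\int_\Omega J_{F_{kij}}\le16\,\mathcal D\,\theta^{m-1}\Lambda^2 .$$
There are at most $mN^2/2$ triples $(k,i,j)$, so the result follows from (2)–(4). ∎

The bound does not depend on the coefficients that define $E$. We next show that the condition length controls the number of Newton steps. Let $\alpha>0$ be a small absolute constant.

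**Definition 3.2.** A point $z$ is *$c$-close* if it is regular and $\|\Phi(z)-c\|_\infty\le10\alpha^2/\mu(z)^2$. Given such a point and a unit vector $\tau\in T_z$ with $B\tau=0$, the *Newton step* is
$$z^+=z\circ\Big(e+\frac{\alpha}{\mu(z)}\,\tau-P_z(\Phi(z)-c)\Big).\tag{5}$$
At $z^+$, the sign of the new unit kernel vector $\tau^+$ is chosen so that $\tau^T\tau^+>0$.

A step costs $O(N^3)$ operations and preserves the linear equations exactly. We take $\alpha$ small enough that $c$-close points satisfy $\|\Phi(z)-c\|_\infty\le1/20$.

**Lemma 3.1.** *If $\alpha$ is small enough, each $c$-close point $z$ can be assigned a point $\hat z\in\mathcal C(c)$, its shadow, so that the following hold.*

(i) *The point $z^+$ is $c$-close and lies in the chamber of $z$.*

(ii) *The shadows of $z$ and $z^+$ are joined by an arc of regular points of $\mathcal C(c)$ with $\int\mu\,ds\ge\alpha/2$. Each coordinate on this arc is within a factor $3/2$ of the corresponding coordinate of $z$.*

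(iii) *The arcs of consecutive steps continue in the same direction along $\mathcal C(c)$.*

*Proof.* Write $P=P_z$, $\mu=\mu(z)$, $h=\alpha/\mu\le3\alpha$, and $r=\Phi(z)-c$. We use the chart $u\mapsto z\circ(e+u)$ on the ball $\|u\|\le6h$ of $T_z$. There
$$\Phi(z\circ(e+u))-c=r+Bu+\Gamma(u),\qquad \Gamma(u)=B(\log(e+u)-u).$$
Since $\|u\|\le1/4$ for small $\alpha$,
$$\|\Gamma(u)\|_\infty\le2\|u\|^2,\qquad\|\Gamma'(u)v\|_\infty\le4\|u\|\,\|v\| .\tag{6}$$
In particular, $P\Gamma'(u)$ has norm at most $24\alpha$ as an operator on $T_z$.

We first compare the data at $z$ and at $z'=z\circ(e+u)$. A vector $v\in T_z$ corresponds to $v/(e+u)\in T_{z'}$, which changes its norm by a factor $1+O(\alpha)$. The equation $(B+\Gamma'(u))v=e_k$ has the solution $v=(I+P\Gamma'(u))^{-1}Pe_k$. Conversely, every solution $v$ satisfies $Pe_k=PBv+P\Gamma'(u)v$, and $PB$ is an orthogonal projection on $T_z$. Hence $z'$ is regular and
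$$\mu(z')=(1+O(\alpha))\,\mu .\tag{7}$$
The kernel at $z'$ is spanned, in the chart, by $(I+P\Gamma'(u))^{-1}\tau=\tau+O(\alpha)$.

The step $v=h\tau-Pr$ satisfies $\|v-h\tau\|\le10\alpha h$, so $\|v\|\le2h$. The new residual is $\Gamma(v)$, whose maximum norm is at most $8\alpha^2/\mu^2$. Together with (7), this proves (i).

Now write $u=\lambda\tau+g$ with $g\perp\tau$. The equation $\Phi=c$ becomes
$$g=-P\big(r+\Gamma(\lambda\tau+g)\big).$$
For $|\lambda|\le4h$ and $\|g\|\le4h$, the right-hand side has norm at most $74\alpha h$ and is a $24\alpha$-contraction in $g$. In this region, $\mathcal C(c)$ is therefore a single smooth arc $u=\lambda\tau+g(\lambda)$, with $\|g\|=O(\alpha h)$ and $\|g'\|=O(\alpha)$. Define $\hat z=z\circ(e+g(0))$.

Applying the same construction at $z^+$ shows that its shadow has coordinates $h\tau+O(\alpha h)$ in the chart at $z$. It thus lies on the same arc, at $\lambda=(1+O(\alpha))h$. By (7), the condition length between the two shadows is $(1+O(\alpha))\alpha$, which gives (ii). At the second shadow, the forward directions of the two charts are $\tau+O(\alpha)$ and $\tau^++O(\alpha)$. Since $\tau^+=\tau+O(\alpha)$, they agree, which gives (iii). ∎

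It remains to prevent the iteration from circling a closed curve. In the applications, the last coordinate $t=z_N$ is the path parameter.

**Lemma 3.2.** *Fix $c$, a chamber on which $t>0$, and a number $t_1>0$. Assume that in this chamber*

(A1) *at most one point of $\mathcal C(c)$ has $t=t_1$;*

(A2) *if $t\ge t_1$ and $\|\Phi(z)-c\|_\infty\le1/10$, then $u=0$ is the only vector in $T_z$ with $Bu=0$ and $u_N=0$.*

*Start (5) at a $c$-close point with $t=T\ge2t_1$ and $\tau_N<0$. Then $t\le2T$ on the arcs of all steps. If the arcs of the first $K$ steps lie in $\mathcal K_\Lambda$, then $K$ is at most $2/\alpha$ times the condition length in this chamber.*

*Proof.* On the segment from the starting point to its shadow, the residual is $O(\alpha^2)$ and $t\ge t_1$. By (A2), the last component of the continuously varying kernel vector stays negative there. So $t$ decreases along the forward curve, and by (A2) it continues to decrease as long as $t\ge t_1$.

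Suppose that the curve falls below $t_1$ and later returns to this level. By (A1), its first return is to the point where it left. The forward direction there is downward, while the curve arrives from below, a contradiction.

Hence $t\le2T$ throughout, and the curve never returns to its starting point. The regular points of $\mathcal C(c)$ form a one-dimensional manifold, so the arcs do not overlap. The bound on $K$ follows from Lemma 3.1(ii). ∎

## 4. Average complexity of interior-point paths

### 4.1. The interior band

We begin with the mapping (1) itself. Take $z=(x,y,t)$, let $E$ be defined by $y=Mx+q$, and use the monomials $x_iy_i/t$ with $c=\log w$.

The substitution $(x,y)\mapsto(\Sigma x,\Sigma y)$ preserves these monomials. It carries the interior band of LCP$(\Sigma M\Sigma,\Sigma q)$ onto the part of $\mathcal C(c)$ where $t>0$ and $x$ has sign pattern $\sigma$. Thus the $2^n$ bands lie in different chambers of one curve.

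**Theorem 4.1.** *Let $M$ and $q$ be arbitrary.*

(i) *For all $t>0$ and $w>0$, the sign average of the number of nondegenerate points of $\mathcal U_w(t)$ is at most one.*

(ii) *If $\log w$ is uniform in $[0,\theta]^n$, the sign average of the expected condition length of the whole band within $\mathcal K_\Lambda$ is at most $4n(2n+1)^2\Lambda^2/\theta$.*

*Proof.* By Bézout's theorem, $n$ quadratic equations have at most $2^n$ nondegenerate solutions. This gives (i). The systems in Theorem 3.1 consist of $n-1$ quadratic and two affine equations, so $\mathcal D=2^{n-1}$ is valid. Dividing the bound of that theorem by $2^n$ gives (ii). ∎

### 4.2. Arbitrary linear complementarity problems

The band may be empty and has no known starting point. We therefore add a regularizing term of the kind that appears in the exceptional families of [28]. For positive vectors $a,w$, consider the positive solutions $z=(x,y,s,t)$ of
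$$y=Mx+q+s,\qquad x\circ y=tw,\qquad s=t\,a\circ x .\tag{8}$$
The first equation defines $E$. The monomials are $x_iy_i/t$ and $s_i/(tx_i)$, so $N=3n+1$, $m=2n$, and $c=(\log w,\log a)$.

We assume that $\|M\|_\infty\le1$ and $\|q\|_\infty\le1$. This can be arranged by scaling and is preserved by sign changes.

**Algorithm 4.1.** The parameters are $\varepsilon\in(0,1]$, $R\ge6$, and $\theta\in(0,1]$.

*Step 0.* Draw all $\log w_i$ and $\log a_i$ independently and uniformly from $[0,\theta]$. Let $T=C_0n^3$, where $C_0$ is a large absolute constant. Set
$$t=T,\quad x=\sqrt{w/a},\quad s=Ta\circ x,\quad y=Mx+q+s,$$
and choose $\tau$ with $\tau_N<0$.

*Step 1.* Stop if $\|x\|_\infty>R$ or $t\le\varepsilon^2/(12R)$.

*Step 2.* Perform the Newton step (5) and return to Step 1.

**Theorem 4.2.** *Let $\|M\|_\infty\le1$ and $\|q\|_\infty\le1$. With probability one, Algorithm 4.1 stops with one of the following outcomes.*

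(i) *The final point satisfies $x>0$ and $\|\min(x,Mx+q)\|_\infty\le\varepsilon$.*

(ii) *The final point satisfies $\|x\|_\infty>R$. Its shadow solves (8) with $\|\hat x\|_\infty>R/2$ and $\hat t<2$, and the vector $d=\hat x/\|\hat x\|_\infty$ satisfies*
$$\big\|\min\big(d,(M+\hat t\operatorname{diag}(a))d\big)\big\|_\infty\le7/R .\tag{9}$$

*The sign average of the expected number of Newton steps is*
$$O\big(n^4\,\theta^{-1}\log^2(nR/\varepsilon)\big).\tag{10}$$

*Proof.* Note that $1\le a_i,w_i<3$. We first verify the hypotheses of Lemma 3.2 with $t_1=2$.

At $t=2$, system (8) says that $(Mx+q)_i+2a_ix_i-2w_i/x_i=0$ for all $i$. The function $2a_ix_i-2w_i/x_i$ has slope at least 2. Two solutions $x,x'$ therefore satisfy $2\|x-x'\|_\infty\le\|M(x-x')\|_\infty$, so they coincide. This is (A1).

For $u=(\xi,\eta,\zeta,0)\in T_z$, the equation $Bu=(r,r')$ reads $\xi+\eta=r$, $\zeta-\xi=r'$. Substituting into $y\circ\eta=M(x\circ\xi)+s\circ\zeta$ gives
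$$(y+s)\circ\xi+M(x\circ\xi)=y\circ r-s\circ r' .\tag{11}$$
In the region of (A2) we have $s_i>x_i$. The matrix $M+\operatorname{diag}((y+s)/x)$ is then strictly diagonally dominant, which proves (A2).

At the starting point, $x_i\le2$ and $y_i,s_i\in[T/2,4T]$. If $(r,r')$ is a unit coordinate vector, (11) gives $\|u\|_\infty=O(1)$. Hence $\mu=O(n^{3/2})$. The only nonzero residuals are $\log(y_i/s_i)=O(1/T)$, so the starting point is $c$-close when $C_0$ is large.

We now count the steps. Let $t_0=\varepsilon^2/(12R)$. By Lemmas 3.1 and 3.2, the arc of every executed step satisfies
$$t_0/2\le t\le2T,\qquad\|x\|_\infty\le2R .$$
By (8), $y_i$ and $s_i$ are $O(TR)$ there. The identities $x_i=tw_i/y_i$, $y_i=tw_i/x_i$, and $s_i=ta_ix_i$ then bound all coordinates from below. So the arcs lie in $\mathcal K_\Lambda$ with $\Lambda=O(\log(nR/\varepsilon))$.

The substitution $(x,y,s)\mapsto(\Sigma x,\Sigma y,\Sigma s)$ places the curves of the $2^n$ sign changes in different chambers of $E^*$. For each $c$, the total number of steps for all of them is thus at most $2\mathcal L(c)/\alpha$.

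To bound $\mathcal D$, apply Lemma 2.1 with the following spaces:

- for $x_iy_i-w_it$, take $V=\operatorname{span}\{1,x_i\}$ and $W=\operatorname{span}\{y_i,t\}$;
- for $s_i-a_itx_i$, take $V=\operatorname{span}\{1,t\}$ and $W=\operatorname{span}\{s_i,x_i\}$.

The equations of the first kind allow at most $2^n$ selections. An admissible selection uses $\operatorname{span}\{1,t\}$ at most once, so those of the second kind allow at most $n+1$. Hence $\mathcal D=(n+1)2^n$ is valid. Theorem 3.1, divided by $2^n$, gives (10). In particular, the algorithm stops almost surely.

Finally we examine the output. Since the iterates are $c$-close, they satisfy $x_iy_i\le3t$ and $s_i\le3tx_i$. If the algorithm stops with $\|x\|_\infty\le R$, then $t\le t_0$ and
$$\|\min(x,Mx+q)\|_\infty\le\|\min(x,y)\|_\infty+\|s\|_\infty\le\sqrt{3t}+3tR\le\varepsilon .$$

Otherwise $\|\hat x\|_\infty>R/2\ge3$. A largest coordinate $\hat x_i$ satisfies $\hat t\hat x_i\le3\hat t/\hat x_i+\hat x_i+1$ by (8). For $\hat t\ge2$ this would force $\hat x_i\le3$, so $\hat t<2$. It follows that $0<\min(\hat x_i,\hat y_i)\le\sqrt6$ for all $i$. Since $(M+\hat t\operatorname{diag}(a))\hat x=\hat y-q$, the left-hand side of (9) is at most $2(\sqrt6+1)/R<7/R$. ∎

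Theorem 4.2 is a quantitative counterpart, for affine maps, of the alternative theorem in [28]. Outcome (ii) plays the role of the exceptional family.

### 4.3. Classes of matrices

In the next result, $(M,q)$ is the particular problem to which the algorithm is applied.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.2, outcome* (ii) *cannot occur in any of the following cases.*

(i) *$M$ is a P-matrix and $R\ge8/\chi(M)$.*

(ii) *$M$ is a $\mathrm P_*(\kappa)$-matrix, the problem has a solution $x^*$, and $R\ge7\sqrt{n(1+4\kappa)}\,(1+\|x^*\|_\infty)$.*

(iii) *$M$ is a semimonotone $\mathrm R_0$-matrix and $R\ge2(10/\rho(M))^n$.*

(iv) *$M$ is exceptionally regular, $R\ge15/\nu(M)$, and $\theta\le\nu(M)/8$.*

*Proof.* Suppose that outcome (ii) occurs. Denote the shadow by $(x,y,s,t)$ and let $X=\|x\|_\infty$. Then $X>R/2$ and $t<2$.

(i) By (8), $x_i(Mx)_i\le tw_i-q_ix_i\le6+X$. Thus $\chi(M)X^2\le6+X$, which is impossible for $X>4/\chi(M)$.

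(ii) Let $v=x-x^*$ and $X^*=\|x^*\|_\infty$. Since $x^*$ is a solution,
$$v_i(Mv)_i\le t\big(w_i-a_ix_i(x_i-x_i^*)\big)\le3t(1+X^*)^2\quad\text{for all }i.$$
We have $X\ge2X^*$, so at a largest coordinate of $x$ the middle expression is at most $t(3-X^2/2)$. The $\mathrm P_*(\kappa)$-inequality gives $X^2\le12n(1+4\kappa)(1+X^*)^2$. This contradicts $X>R/2$.

(iii) Write $\rho=\rho(M)$. By (9), $\rho\le7/R+3t$, so $t\ge\rho/6$. Let $\xi_1\le\dots\le\xi_n$ be the coordinates of $x$ in increasing order, and let $\xi_0=0$.

Apply semimonotonicity to the vector that keeps the $n-k+1$ largest coordinates of $x$ and is zero elsewhere. This yields an index $i$ with $x_i\ge\xi_k$ and $(Mx)_i\ge-\xi_{k-1}$. By (8), $tx_i\le3t/x_i+1+\xi_{k-1}$, and hence $x_i\le3+(1+\xi_{k-1})/t$. Therefore
$$1+\xi_k\le(4+1/t)(1+\xi_{k-1})\le(10/\rho)(1+\xi_{k-1}).$$
It follows that $X<(10/\rho)^n\le R/2$, a contradiction.

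(iv) Since $a_i-1\le2\theta$ and $t<2$, (9) gives $\nu(M)\le7/R+4\theta<\nu(M)$, a contradiction. ∎

The number $\chi(M)$ is invariant under sign changes. With $\theta=1$ and $R=8/\chi(M)$, all sign changes of a normalized P-matrix problem are therefore solved to accuracy $\varepsilon$, in
$$O\big(n^4\log^2\big(n/(\chi(M)\varepsilon)\big)\big)$$
steps on average.

The classes in (iii) and (iv) are not invariant. If a fraction $p$ of the sign changes satisfy the stated conditions, the average over these is at most the bound (10) divided by $p$.

**Corollary 4.2.** *Let $M$ and $q$ be integral, with total binary length $L$.*

(i) *If $M$ is a P-matrix, an exact solution can be found with an expected number of operations whose sign average is polynomial in $L$.*

(ii) *If $M$ is a $\mathrm P_*(\kappa)$-matrix and $\kappa$ is given, one can find an exact solution or establish that none exists. The sign average of the expected number of operations is polynomial in $L$ and $\log(1+\kappa)$.*

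*Proof.* Divide $M$ and $q$ by a common integer to normalize them. We use the standard bounds on the size of basic solutions of linear programs.

A P-matrix is semimonotone and $\mathrm R_0$. The number $\rho(M)$ is the least value of finitely many linear programs of size polynomial in $L$, so $\rho(M)\ge2^{-\mathrm{poly}(L)}$. Likewise, a solvable LCP has a solution of norm at most $2^{\mathrm{poly}(L)}$. Both bounds are uniform over sign changes.

Take $\theta=1$ and choose $R$ by Corollary 4.1(iii) or (ii), respectively. Then outcome (ii) is impossible for a P-matrix, and for a $\mathrm P_*(\kappa)$-matrix it proves that there is no solution.

In outcome (i), let $S=\{i:f_i(x)\le x_i\}$. Minimize $\delta\ge0$ over $(x',\delta)$ subject to
$$x'\ge0,\quad f(x')\ge-\delta e,\quad f_i(x')\le\delta\ \ (i\in S),\quad x_i'\le\delta\ \ (i\notin S).$$
The optimal value is at most $\varepsilon$. For a suitable $\varepsilon=2^{-\mathrm{poly}(L)}$ it must be zero, and solving this linear program gives an exact solution. ∎

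### 4.4. Affine variational inequalities over polytopes

On a polytope no regularizing term is needed, and there is no second outcome.

Consider $m$ hyperplanes $A_jx+b_j=0$ in $R^n$ in general position: every $n$ of them meet in exactly one point, and no $n+1$ have a common point. They determine $\binom{m-1}{n}$ bounded cells [7]. We normalize so that each row $A_j$ has unit length and all vertices lie in the unit ball. Let $r\in(0,1]$ be such that each bounded cell contains a ball of radius $r$.

**Theorem 4.3.** *Let $m\ge2n$ and $\varepsilon\in(0,1]$. Let $f(x)=Mx+q$, where $\|q\|\le1$ and $M$ is any matrix of spectral norm at most one. Given a bounded cell $\mathcal P$ and the center of a ball of radius $r$ in it, a randomized Newton path-following method finds, with probability one, a point $x\in\mathcal P$ with*
$$f(x)^T(x'-x)\ge-\varepsilon\quad\text{for all }x'\in\mathcal P .$$
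*The expected number of Newton steps, averaged over the bounded cells, is $O\big(nm^3\log^2(2m/(r\varepsilon))\big)$.*

*Proof.* Orient the hyperplanes so that $\mathcal P=\{x:Ax+b\ge0\}$. Draw $\log w$ uniformly from $[0,1]^m$, and consider the positive solutions $z=(s,y,t)$ of
$$s=Ax+b,\qquad f(x)=A^Ty,\qquad s\circ y=tw .\tag{12}$$
Since $A$ has rank $n$, the vector $x$ is an affine function of $s$. The first two equations define an affine space $E\subset R^{2m+1}$ of dimension $m+1$. The monomials are $s_jy_j/t$.

We apply (5) until $t\le\varepsilon/(3m)$. At that point, for every $x'\in\mathcal P$,
$$f(x)^T(x'-x)=y^T(Ax'+b)-y^Ts\ge-3mt\ge-\varepsilon .$$

*The hypotheses of Lemma 3.2.* A ray from an interior point of $\mathcal P$ leaves $\mathcal P$ within distance 2. Hence
$$\|Av/s\|\ge\|v\|/2\quad\text{for all }v\in R^n .\tag{13}$$
Take $t_1=5$. By (13), the map $x\mapsto f(x)-5A^T(w/s)$ has a positive definite derivative in the interior of $\mathcal P$. It is therefore injective, which gives (A1).

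A tangent vector with zero last component has the form $(\xi,\eta,0)$, where $\xi=Av/s$ and $Mv=A^T(y\circ\eta)$. If $\xi+\eta=p$, then
$$v^TMv+\sum_js_jy_j\xi_j^2=\sum_js_jy_j\xi_jp_j .\tag{14}$$
In the region of (A2), (13) shows that the left-hand side is at least $(0.9t-4)\|\xi\|^2$. Taking $p=0$ proves (A2).

*The starting point.* Let $T=C_0m^2$ with $C_0$ large. The function $-\sum_jw_j\log s_j$ is self-concordant, with Hessian $H=A^T\operatorname{diag}(w/(s\circ s))A$. At the given center it exceeds its minimum by at most $3m\log(2/r)$, because $s_j\le2$ on $\mathcal P$. The damped Newton method [23] therefore reaches a point $x$ with Newton decrement at most $1/T$ in $O(m\log(2/r)+\log T)$ steps.

At this point set
$$v=H^{-1}\big(A^T(w/s)-f(x)/T\big),\qquad y=T(w/s)\circ(e-Av/s),\qquad t=T .$$
Then $A^Ty=f(x)$. By (13) and $\|f(x)\|\le2$,
$$\|Av/s\|_\infty\le(v^THv)^{1/2}\le5/T .$$
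So $y>0$ and the residual is $O(1/T)$. Taking $p=e_k$ in (14) gives $\|\xi\|=O(1)$, whence $\mu=O(m)$. The starting point is thus $c$-close when $C_0$ is large.

*The number of steps.* On the arcs of the executed steps, $\varepsilon/(6m)\le t\le2T$ and $s_j\le2$. If $x^0$ is the given center, then
$$r\,y_j\le y^T(Ax^0+b)=y^Ts+f(x)^T(x^0-x)\le3mt+4 .$$
Together with $s_jy_j=tw_j$, these inequalities place the arcs in $\mathcal K_\Lambda$ with $\Lambda=O(\log(2m/(r\varepsilon)))$.

Reversing a hyperplane changes the signs of $s_j$ and $y_j$. The curves (12) of the different cells therefore lie in different chambers of a single $E^*$.

Apply Lemma 2.1 to $s_jy_j-w_jt$ with $V_j=\operatorname{span}\{1,s_j\}$ and $W_j=\operatorname{span}\{y_j,t\}$. The linear parts of the functions $s_j$ span a space of dimension at most $n$, so an admissible selection contains at most $n$ of the spaces $V_j$. Since $m\ge2n$, we may take
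$$\mathcal D=\sum_{k=0}^n\binom{m-1}{k}\le(n+1)\binom{m-1}{n}.$$
By Lemma 3.2 and Theorem 3.1 with $\theta=1$, the expected total number of steps over all bounded cells is $O(m^3\mathcal D\Lambda^2)$. Dividing by the number of these cells completes the proof. ∎

When $M$ is symmetric, Theorem 4.3 computes an approximate KKT point of an arbitrary nonconvex quadratic function on $\mathcal P$.

### 4.5. An exponential example

The average in Theorem 4.2 cannot be replaced by a maximum. The following construction iterates a tent map, in the spirit of Murty's example for pivoting methods [22].

**Proposition 4.1.** *For every $n\ge3$ there are normalized data $(M,q)$, with $M$ a lower triangular P-matrix, and parameters $R,1/\varepsilon=2^{O(n)}$, for which Algorithm 4.1 takes at least $2^{n-3}$ steps for every choice of the weights.*

*Proof.* Define linear forms by $u_2=2x_1$ and $u_{j+1}=2u_j-4x_j$ for $j\ge2$. Let $\gamma=2^{-n-1}$ and $\delta=2^{-Cn}$, where $C$ is a large constant, and put
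$$f_1=\delta(1+x_1),\qquad f_j=\gamma(x_j-u_j+1/2)\quad(2\le j\le n).$$
The data are normalized, and $M$ is lower triangular with a positive diagonal.

On the curve (8), we have $x_1\le2$ and $x_j\le\max\{u_j,2\}$. Hence $\|x\|_\infty\le2^{O(n)}$, with an exponent independent of $C$. We choose $R=2^{O(n)}$ to exclude outcome (ii), and set $\varepsilon=\delta$.

For $t\le3\delta$ and $j\ge2$, (8) gives
$$|x_j-[u_j-1/2]_+|\le2^{O(n)}\sqrt\delta .$$
Let $g(u)=2u-4[u-1/2]_+$ be the tent map, which is 2-Lipschitz. For $C$ large, $x_n$ is then within $1/8$ of $[g^{n-2}(2x_1)-1/2]_+$.

The coordinate $x_1$ is a continuous increasing function of $t$. It is at least $1/2$ at $t=3\delta$, and it is always at most $3t/\delta$. Before the algorithm stops, $2x_1$ therefore passes through all the values $k2^{2-n}$ with $1\le k\le2^{n-2}$.

At these values $g^{n-2}$ is alternately 1 and 0, so $x_n$ is alternately at least $3/8$ and at most $1/8$. By Lemma 3.1(ii), $x_n$ changes by a factor smaller than 3 on the arc of one step. Hence at least $2^{n-2}-1\ge2^{n-3}$ steps are needed. ∎

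For the same data and $\theta=1$, the sign average of the expected number of steps is $O(n^6)$.

## 5. Conclusions

We have shown that, with random weights and in the sign-invariant model, the interior-point paths of an arbitrary LCP can be followed in an expected number of Newton steps that is polynomial in the dimension and in the logarithms of the radius and the accuracy. The same holds for arbitrary affine variational inequalities over the bounded cells of an arrangement of $m\ge2n$ hyperplanes in general position. In this model, the matrix classes of the existence theory serve to decide where the path ends. They are not needed to bound the cost of following it within a given radius.

The results have three limits.

- They are average bounds, and they give no polynomial worst-case algorithm for P-matrix problems.
- For exceptionally regular matrices the weights $a_i$ must stay close to one, which costs a factor $1/\nu(M)$. We do not know whether it can be made logarithmic.
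- They concern affine maps. For polynomial maps of higher degree, the Bézout number exceeds the number of orthants exponentially. The proof of Theorem 3.1 uses only real solutions, so sharper real root counts would be the natural route to such problems.
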